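# Selection of sinks by cooperative stochastic approximation: fair coins and order complexes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the limit of the process

$$x_{n+1}-x_n=\gamma_{n+1}(F(x_n)+U_{n+1}),\qquad \gamma_n=\frac1{n+1/\theta},$$

where $F$ is a $C^2$ cooperative, irreducible, dissipative vector field with simple equilibria, and the $U_n$ are bounded martingale differences whose covariance is a non-degenerate, locally Lipschitz function of the state. From every initial condition, the law of the limit tends as $\theta\to0$ either to a point mass at a sink or to a fair coin between two ordered sinks. The error is $O(\theta^{\alpha/2})$ if $0<\alpha<1$ and the Lyapunov exponents satisfy $(1+\alpha)\lambda_2<\lambda_1$ uniformly, and this power is optimal. The sinks form a finite lattice, and we determine which coins this lattice forces. A coin between $p<q$ occurs for all such fields with the given lattice, in all dimensions, if and only if the order complex of the open interval $(p,q)$ is not contractible. It is therefore undecidable whether a lattice forces the basins of its least and greatest elements to touch.

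AMS classification scheme numbers: 62L20, 37C65, 34C12, 06A07

## 1. Introduction

This paper concerns the *stochastic approximation algorithm*

$$x_{n+1}-x_n=\gamma_{n+1}(F(x_n)+U_{n+1}),\qquad x_0=x\in\mathbb R^m,\quad m\ge2, \tag{1}$$

under the following two hypotheses.

**Hypothesis 1.1.** *The vector field $F$ is $C^2$, cooperative, irreducible and dissipative, and its equilibria are simple.*

Thus each Jacobian matrix $DF(x)$ is irreducible with non-negative off-diagonal entries, and it is invertible when $F(x)=0$. Some ball absorbs every compact set under the flow $\Phi$ of $F$, and $\Lambda$ denotes the global attractor. We order $\mathbb R^m$ coordinatewise, write $x\ll y$ when all the inequalities are strict, and set $\mathbf 1=(1,\dots,1)$.

**Hypothesis 1.2.** *(a) $\gamma_n=1/(n+1/\theta)$, where $\theta>0$ is a parameter.*

*(b) The $U_n$ are martingale differences for a filtration $\{\mathcal F_n\}$, and $\|U_n\|\le\Gamma$.*

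*(c) $E(U_{n+1}U_{n+1}^T|\mathcal F_n)=Q(x_n)$, where $Q$ is locally Lipschitz and $\langle Q(y)v,v\rangle>0$ for all $y$ and all $v\gg0$.*

*Neither $\Gamma$ nor $Q$ depends on $\theta$.*

These are the step sizes of an urn, or of fictitious play, with initial weight $1/\theta$. Condition (c) allows the noise to act on a single coordinate.

Benaïm (2000) proved that bounded sample paths of cooperative algorithms with non-degenerate noise converge to equilibria that are not linearly unstable. He assumed a gap $(1+\alpha)\lambda_2<\lambda_1$ between Lyapunov exponents, with $\alpha>\frac12$. Benaïm and Faure (2012) removed this assumption for steps $1/n$. Stationary measures of related processes were studied by Benaïm and Hirsch (1999) and by Jiang *et al* (2024).

We ask *which* sink is selected. If $x$ lies in the basin of a sink, the argument of Benaïm (2000, corollary 2.7) shows that this sink is selected with probability tending to one as $\theta\to0$. The remaining points lie on invariant hypersurfaces, which may meet one another and may carry arbitrary dynamics (Smale 1976). Such points arise naturally, for instance as balanced initial states of symmetric models.

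We show that from any such point exactly two sinks survive in the limit, each with probability $\frac12$ (theorem 2.1). The gap condition, although not needed for convergence, gives the optimal bound on the error. We then characterize the pairs of sinks between which such a coin *must* occur, given only the order relation among the sinks (theorem 2.4).

For diffusions near a hyperbolic equilibrium, the choice between two exit directions goes back to Kifer (1981), and the polynomially small probabilities of other exits from a source were found by Bakhtin and Chen (2021). Gaussian profiles across a separatrix appear in the asymptotic expansions of Mangel and Ludwig (1977). For general vector fields these local facts do not yield a global fair coin, since successive saddles can produce several outcomes and biased choices (Bakhtin 2011). Here we assume no hyperbolicity of the dynamics within the basin boundaries. As for theorem 2.4, the case of two sinks with no sink between them belongs to the classical theory of unstable sets in order intervals (Matano 1984, Dancer and Hess 1991).

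Section 2 states the results. Section 3 proves those which hold for every $F$, and section 4 constructs the systems which show that they are sharp.

## 2. Statement of the main results

Let $\mathcal L$ be the finite set of sinks, and let $W(p)$ be the basin of $p\in\mathcal L$. As in Benaïm (2000), put

$$V(p)=\{x:\omega(x)\ge p\},\qquad S_p=\partial V(p).$$

The following facts are justified in section 3. The ordered set $\mathcal L$ is a lattice, with least element $p_*$. For $p\ne p_*$ there is a $C^1$ *height function* $h_p$, defined by $x-h_p(x)\mathbf 1\in S_p$. For every $x$ there are sinks $p_-(x)\le p_+(x)$ such that

$$x\pm s\mathbf 1\in W(p_\pm(x))\qquad\text{for all small }s>0. \tag{2}$$

They are the lower and upper limit sets of Takáč (1992), and they coincide exactly when $x$ lies in the basin of a sink.

### *Selection of a sink*

Let $\lambda_1(\mu)\ge\lambda_2(\mu)$ be the two largest Lyapunov exponents of an ergodic invariant probability measure $\mu$ of $\Phi$. Consider the condition

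$$\sup_\mu\,[(1+\alpha)\lambda_2(\mu)-\lambda_1(\mu)]<0. \tag{3}$$

It always holds for $\alpha>0$ small enough. We write $P_x^\theta$ for the law of (1).

**Theorem 2.1.** *Assume hypotheses 1.1 and 1.2, and let $0<\alpha<1$ satisfy (3). For every $x\in\mathbb R^m$ and every sink $q$, as $\theta\to0$,*

$$P_x^\theta(x_n\to q)=\tfrac12\,1_{\{q=p_-(x)\}}+\tfrac12\,1_{\{q=p_+(x)\}}+O(\theta^{\alpha/2}).$$

This follows from an estimate which is uniform in $x$. Given $p\ne p_*$ and $x$, define

$$y=x-h_p(x)\mathbf 1,\qquad y(t)=\Phi_t(y),\qquad w(t)=Dh_p(y)D\Phi_t(y)^{-1}, \tag{4}$$

$$\sigma_p(x)^2=\int_0^\infty \mathrm e^{-t}\,w(t)Q(y(t))w(t)^T\,\mathrm dt.$$

Let $\mathcal N$ be the standard normal distribution function.

**Theorem 2.2.** *Under the assumptions of theorem 2.1, $0<\sigma_p(x)<\infty$ and, uniformly for $x$ in compact sets,*

$$P_x^\theta(x_n\text{ converges to a sink }q\ge p)=\mathcal N\left(\frac{h_p(x)}{\sigma_p(x)\sqrt\theta}\right)+O(\theta^{\alpha/2})$$

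*for every sink $p\neq p_*$. For $p=p_*$ the probability is $1-O(\theta^{\alpha/2})$.*

**Remark 2.3.** For no $\alpha\in(0,1)$ can the power $\alpha/2$ in these theorems be increased. See proposition 4.1.

### *Coins forced by the order*

Two sinks $p<q$ are *tied* if $(p_-(x),p_+(x))=(p,q)$ for some $x$. By theorem 2.1, this means that from some initial condition the algorithm tosses, in the limit, a fair coin between $p$ and $q$.

For $p<q$ in a finite lattice, the *order complex* $\Delta(p,q)$ is the simplicial complex whose simplices are the chains in $\{a:p<a<q\}$. The empty complex counts as non-contractible.

**Theorem 2.4.** *(a) Let $F$ satisfy hypothesis 1.1 and let $p<q$ be sinks. If $\Delta(p,q)$ is not contractible, then $p$ and $q$ are tied.*

*(b) Let $\mathcal P$ be a finite lattice with at least two elements, and let $m=4(|\mathcal P|-1)$. There is a $C^\infty$ field on $\mathbb R^m$ satisfying hypothesis 1.1, whose lattice of sinks is isomorphic to $\mathcal P$, and in which no pair $p<q$ with contractible $\Delta(p,q)$ is tied.*

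For example, the extreme sinks must be tied if $\mathcal L$ is a $2\times2$ grid, where $\Delta$ consists of two points. They need not be tied if $\mathcal L$ is a $2\times3$ grid, where $\Delta$ is a path.

**Corollary 2.5.** *No algorithm decides, given a finite lattice, whether the basins of the least and greatest sinks have intersecting closures for every field, in every dimension, which satisfies hypothesis 1.1 and has this lattice of sinks.*

**Proof.** By monotonicity, $x\in\overline{W(a)}$ implies $p_-(x)\le a\le p_+(x)$. So the two closures meet exactly when the extreme sinks are tied. The faces of a finite simplicial complex, including the empty face and with a greatest element adjoined, form a lattice. The order complex between its extreme elements is the barycentric subdivision of the given complex. Contractibility of finite complexes is undecidable by a theorem of Novikov (see the appendix of Tancer 2016), and theorem 2.4 gives the result. □

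**Remark 2.6.** Homology does not detect all forced ties. Take the face lattice of a triangulated Poincaré sphere with one open facet removed. Its extreme elements are always tied, although the reduced homology of their order complex vanishes.

## 3. Proof of the results

To prove theorem 2.2 we follow the height of the process above one hypersurface $S_p$ at a time. Its eventual sign is determined, up to a small error, by a scalar martingale which is nearly Gaussian. The probabilities of the events $\{\lim x_n\ge p\}$ determine the law of the limit, so we never need to describe how the hypersurfaces intersect. To prove theorem 2.4(a), we map a convex set to the order complex by recording the basins met along increasing paths.

### *Background and preliminary results*

Recall that $D\Phi_t(x)$ has positive entries for $t>0$, so that $\Phi$ is strongly monotone. At an equilibrium, $\lambda_1$ is an eigenvalue by the Perron–Frobenius theorem. Hence every equilibrium is either a sink or has $\lambda_1>0$.

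In the next proposition, (a) is theorem 4.4 of Hirsch (1985). The rest is proposition 3.2 of Benaïm (2000), which collects results of Hirsch, Tereščák and Benaïm (1997).

**Proposition 3.1.** *(a) The union of the basins of the sinks has full Lebesgue measure.*

*(b) There is a sink $p_*$ with $V(p_*)=\mathbb R^m$. For any other sink $p$, the set $S_p$ is invariant, unordered, and a $C^1$ graph over $\mathbf 1^\perp$.*

*(c) There are $C,\eta>0$ such that $\|D\Phi_t(y)v\|\le C\mathrm e^{-\eta t}\|D\Phi_t(y)\|\,\|v\|$ for $t\ge0$, $y\in S_p\cap\Lambda$ and $v\in T_yS_p$. Ergodic measures on $S_p$ satisfy $\lambda_2\le\lambda_1-\eta$.*

*(d) If $0<\alpha<1$ satisfies (3), then $S_p$ is $C^{1+\alpha}$.*

**Lemma 3.2.** *The complement of $\bigcup_{p\neq p_*}S_p$ is the union of the basins of the sinks. The sinks $p_\pm(x)$ in (2) exist, and for $p\ne p_*$*

$$h_p(x)>0\iff p\le p_-(x),\qquad h_p(x)\ge0\iff p\le p_+(x). \tag{5}$$

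*Moreover, $p_-(x)$ is the greatest sink below $\omega(x)$, $p_+(x)$ is the least sink above $\omega(x)$, and $\mathcal L$ is a lattice.*

**Proof.** Choose $s>0$ with $p-s\mathbf 1\in W(p)$. Then $x\in V(p)$ if and only if $\Phi_t(x)\gg p-s\mathbf 1$ for some $t\ge0$. So $V(p)$ is an open upper set. It follows that $V(p)=\{h_p>0\}$ and that $h_p$ is non-decreasing.

Each basin is open and lies in $V(p)$ or in its complement, so it misses $S_p$. Conversely, suppose that $x$ lies on no $S_p$. By proposition 3.1(a) there are points $x'\ll x\ll x''$ which converge to sinks and belong to the same sets $V(p)$ as $x$. Their limits dominate the same sinks, hence are equal. By monotonicity $x$ has the same limit.

The line $x+\mathbb R\mathbf 1$ meets each $S_p$ once, which gives (2) and (5). The description of $p_-(x)$ follows from (5), and that of $p_+(x)$ follows by considering the field $-F(-x)$.

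Finally, $p_+$ is a non-decreasing map which fixes the sinks. If $x$ is the coordinatewise maximum of two sinks, then $p_+(x)$ is therefore their least upper bound in $\mathcal L$. Greatest lower bounds are obtained in the same way. □

Every ergodic measure is thus carried by a sink or by some $S_p$. The exponents are bounded, so proposition 3.1(c) shows that (3) holds for small $\alpha$. For the same reason, (3) is an open condition on $\alpha$.

**Lemma 3.3.** *Let $M$ be compact and positively invariant, let $h=h_p$, and let $y\in S_p\cap M$. With the notation (4), put $a(t)=Dh(y(t))D\Phi_t(y)\mathbf 1$. Then $Dh\gg0$ and*

$$w(t)=\frac{Dh(y(t))}{a(t)},\qquad \dot w=-wDF(y(t)),\qquad \frac{\dot a}{a}=Dh(y(t))DF(y(t))\mathbf 1. \tag{6}$$

*There are $C,\beta>0$, independent of $y$, such that for $0\le s\le t$*

$$\|D\Phi_{t-s}(y(s))\|\le C\frac{a(t)}{a(s)},\qquad C^{-1}\mathrm e^{\beta(t-s)}\le\frac{a(t)}{a(s)}\le \mathrm e^{C(t-s)}. \tag{7}$$

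**Proof.** We have $Dh\ge0$ and $Dh\,\mathbf 1=1$. Invariance of $S_p$ gives $Dh(y(t))D\Phi_t(y)=a(t)Dh(y)$. This proves $Dh\gg0$ and the first identity in (6). The second is the adjoint variational equation, and the third follows by differentiating $w\mathbf 1=1/a$.

By the cocycle property it suffices to prove (7) for $s=0$. On $M$ the entries of $D\Phi_1$ lie between two positive constants. Hence for $t\ge1$ the coordinates of $D\Phi_t(y)\mathbf 1$ are comparable to each other, and so to their weighted average $a(t)$. This gives the first bound. The last bound follows from (6).

It follows that $\lambda_1(\mu)=\int Dh\,DF\,\mathbf 1\,\mathrm d\mu$ for each ergodic measure $\mu$ on $S_p$. This number is positive when $\mu$ is carried by an equilibrium, since $S_p$ contains no sink. Otherwise, apply proposition 3.1(c) to $v=F(y)$ at a typical recurrent point $y$ to obtain $\lambda_1(\mu)\ge\eta$. The integral is therefore positive for every invariant probability measure on $S_p\cap M$, and these measures form a compact set. Limits of occupation measures of long orbit segments are invariant, which gives the remaining bound. □

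We also need a martingale Berry–Esseen estimate. Its proof is a version of Lindeberg's method (compare Bolthausen 1982).

**Lemma 3.4.** *Let $d_1,d_2,\dots$ be martingale differences. Let $v_n>0$ be constants, put $r_n=\sum_{j\ge n}v_j$, and suppose that $r_0=1$. Assume that for all $n\geq 0$*

$$|d_{n+1}|\le K\sqrt{v_n},\qquad v_n\le\delta^2r_n,\qquad |E(d_{n+1}^2|\mathcal F_n)-v_n|\le\frac{\delta v_n}{\sqrt{r_n}}.$$

*Then for small $\delta$ the sum $Z=\sum d_n$ satisfies $\sup_s|P(Z>s)-\mathcal N(-s)|\le C_K\,\delta\log^4(1/\delta)$.*

**Proof.** Put $l=\log(1/\delta)$, $\rho_n=v_n/r_n$ and $Z_n=d_1+\dots+d_n$. Let $N$ be the first index with $r_N\le\delta^2$. Then $\sum_{n<N}\rho_n\le\log(1/r_N)\le3l$. Define

$$Y_n^\pm=r_n^{-1/2}\Big(Z_n-s\pm\delta l^3\sum_{j<n}\rho_j\Big).$$

Fix $n<N$. Write $Y=Y_n^\pm$, $D=Y^\pm_{n+1}-Y$, $\rho=\rho_n$ and $\kappa=\delta/\sqrt{r_n}\in[\delta,1]$, so that

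$$Y+D=(1-\rho)^{-1/2}\big(Y+d_{n+1}/\sqrt{r_n}\pm\kappa l^3\rho\big).$$

Suppose first that $|Y|\le l$. Since $\rho\le\delta^2$, we have $|D|\le C\sqrt\rho$ and

$$E(D|\mathcal F_n)=\rho\,(Y/2\pm\kappa l^3+O(\kappa)),\qquad E(D^2|\mathcal F_n)=\rho\,(1+O(\kappa)).$$

Taylor's formula reads $\mathcal N(Y+D)-\mathcal N(Y)=\mathcal N'(Y)[D-YD^2/2+O(l^2|D|^3)]$. The conditional expectation of this increment is

$$\mathcal N'(Y)\,\rho\kappa\,(\pm l^3+O(l^2)),$$

which has the sign $\pm$.

If $|Y|>l$, then $|D|\le|Y|/2$ and $|E(D|\mathcal F_n)|+E(D^2|\mathcal F_n)\le C\rho|Y|^3$. The Gaussian decay of $\mathcal N'$ and $\mathcal N''$ makes the conditional expectation $O(\rho\delta)$. Summing over $n$ gives

$$E\mathcal N(Y_N^-)-C\delta l\le\mathcal N(-s)\le E\mathcal N(Y_N^+)+C\delta l.$$

By Azuma's inequality, $|Z-Z_N|\le\delta l$ outside an event of probability $O(\delta)$. When this holds, $Z>s+5\delta l^4$ implies $Y_N^-\ge l$, and $Z\le s-5\delta l^4$ implies $Y_N^+\le-l$. Hence

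$$P(Z>s+5\delta l^4)-C\delta l\le\mathcal N(-s)\le P(Z>s-5\delta l^4)+C\delta l.$$

The lemma follows because $s$ is arbitrary and $\mathcal N$ is Lipschitz. □

### *Proof of theorem 2.2*

Choose $\alpha'\in(\alpha,1)$ satisfying (3). Let $x$ range over a compact set and let $\theta$ be small. All constants below are independent of $x$ and $\theta$. Set

$$\epsilon=\sqrt\theta\log(1/\theta),\qquad \tau_n=\sum_{k=1}^n\gamma_k,\qquad \xi_n=\sum_{k=1}^n\gamma_kU_k,\qquad \nu=\inf\{n:\|\xi_n\|>\epsilon\}.$$

Since $\sum\gamma_k^2\le\theta$, the maximal form of Azuma's inequality gives $P(\nu<\infty)=O(\theta)$.

For $\tau_n\le t<\tau_{n+1}$ put $X(t)=x_n$ and $\xi(t)=\xi_n$. Let $z(t)=x+\int_0^tF(X(s))\,\mathrm ds$. Before time $\tau_\nu$, and as long as $z$ stays in a fixed compact set,

$$X=z+\xi+O(\theta),\qquad \dot z=F(z)+O(\epsilon). \tag{8}$$

Dissipativity and Gronwall's inequality, applied on successive intervals of fixed length, show that $z$ does stay in such a set until time $\tau_\nu$. Let $M$ be a compact positively invariant set containing this set and its projections along $\mathbf 1$ onto every $S_p$.

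Fix $p\ne p_*$ and use the notation of lemma 3.3. Let $H(t)=h(z(t))$, and let $\bar z=z-H\mathbf 1\in S_p$. We have $Dh(z)=Dh(\bar z)$ and $Dh(\bar z)F(\bar z)=0$. Therefore

$$\dot H=Dh(\bar z)[F(X)-F(\bar z)]=Dh(\bar z)DF(\bar z)(H\mathbf 1+\xi)+O(H^2+\epsilon^2). \tag{9}$$

*Step 1. There are $A,c>0$ with the following property on $\{\nu=\infty\}$: if $\pm H(t_0)\ge A\epsilon$ for some $t_0$, then $\pm H(t)\ge c$ for all large $t$.*

By (7) we can choose $T$ such that $a(T)\ge3$ for every initial point in $S_p\cap M$. There is then $\rho>0$ such that

$$h(\Phi_T(y'+s\mathbf 1))\ge2\min(s,\rho)\qquad(y'\in S_p\cap M,\ s\ge0).$$

For $s\le\rho$ this follows by differentiation, and for $s>\rho$ by monotonicity. By (8),

$$H(t+T)\ge2\min(H(t),\rho)-C\epsilon\qquad\text{whenever }H(t)\ge0.$$

If $A\ge2C$ and $H(t_0)\ge A\epsilon$, then $H(t_0+kT)\ge\rho$ for all large $k$. The bound $|\dot H|\le C(|H|+\epsilon)$ covers the intermediate times. The negative sign is treated in the same way. We are free to increase $A$.

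*Step 2. If $|h(x)|\le A\epsilon$, then before time $\tau_\nu$*

$$\|z(t)-y(t)\|\le C\epsilon\,a(t). \tag{10}$$

Let $f(t)=\|z(t)-y(t)\|/(\epsilon a(t))$. Variation of constants, together with (7) and (8), gives

$$f(t)\le C+C\epsilon\int_0^ta(s)f(s)^2\,\mathrm ds\le C'+C'\epsilon\,a(t)\sup_{s\le t}f(s)^2.$$

By continuity, $f\le2C'$ until $\epsilon a(t)$ first reaches $1/(8C'^2)$. After that time $\epsilon a(t)$ stays bounded below, by (7). Then (10) holds because $M$ is bounded.

*Step 3. Define*

$$\zeta=h(x)+\sum_{n\ge1}\gamma_nw(\tau_n)U_n=h(x)-\int_0^\infty\dot w(t)\xi(t)\,\mathrm dt.$$

*There is $C_1$ such that, on $\{\nu=\infty\}$, the inequality $\pm\zeta>2C_1\epsilon^{1+\alpha'}$ implies $\pm H(t)\ge c$ for all large $t$.*

By (6) and (7), $\int_t^\infty|\dot w\xi|\le C_0\epsilon/a(t)$, where $C_0$ does not depend on $A$. Take $A\ge2C_0$, and let $t_0\in[0,\infty]$ be the first time at which $|H|\ge A\epsilon$.

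For $t<t_0$ we have $\|\bar z(t)-y(t)\|\le C\epsilon a(t)$, by (10). By proposition 3.1(d), $Dh\,DF$ is $\alpha'$-Hölder on $M$. Thus (6) and (9) give

$$\frac{\mathrm d}{\mathrm dt}\frac Ha=-\dot w\,\xi+O(\epsilon^{1+\alpha'}a^{\alpha'-1})\qquad(t<t_0).$$

The function $a^{\alpha'-1}$ is integrable, by (7). So for finite $t\le t_0$,

$$|H(t)-a(t)\zeta|\le C_0\epsilon+C_1\epsilon^{1+\alpha'}a(t).$$

If $\zeta>2C_1\epsilon^{1+\alpha'}$, this yields $H(t)\ge a(t)\zeta/2-C_0\epsilon$. Hence $t_0<\infty$ and $H(t_0)\ge A\epsilon$, and step 1 applies. The other sign is symmetric.

*Step 4. For either choice of sign,*

$$P\big(\zeta>\pm3C_1\epsilon^{1+\alpha'}\big)=\mathcal N\left(\frac{h(x)}{\sigma_p(x)\sqrt\theta}\right)+O(\theta^{\alpha/2}). \tag{11}$$

Put $\varphi(t)=w(t)Q(y(t))w(t)^T$. By hypothesis 1.2(c) and lemma 3.3, $\varphi\asymp a^{-2}$ and $\log\varphi$ is Lipschitz. In particular $\sigma_p(x)\asymp1$.

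On $\{\nu=\infty\}$ we have $|\zeta-h(x)|\le C_0\epsilon$. So if $|h(x)|>A\epsilon$, the probability and the Gaussian term in (11) are both within $O(\theta)$ of $1_{\{h(x)>0\}}$.

Now suppose $|h(x)|\le A\epsilon$. Put $v_n=\gamma_{n+1}^2\varphi(\tau_{n+1})$. On $[\tau_n,\tau_{n+1}]$ we have $\gamma_{n+1}=(1+O(\theta))\theta\mathrm e^{-t}$, so

$$r_n=\sum_{j\ge n}v_j=(1+O(\theta))\,\theta\int_{\tau_n}^\infty\mathrm e^{-t}\varphi(t)\,\mathrm dt\asymp\frac{\gamma_{n+1}}{a(\tau_n)^2}.$$

For $n<\nu$ let $d_{n+1}=\gamma_{n+1}w(\tau_{n+1})U_{n+1}$. For $n\ge\nu$ let $d_{n+1}=\pm\sqrt{v_n}$, with independent fair signs. Then $|d_{n+1}|\le C\sqrt{v_n}$ and $v_n\le C\theta r_n$. By (10) and the Lipschitz property of $Q$,

$$|E(d_{n+1}^2|\mathcal F_n)-v_n|\le C\epsilon\,a(\tau_n)v_n\le C\epsilon\,v_n\sqrt{r_0/r_n}.$$

Lemma 3.4 therefore applies to $d_n/\sqrt{r_0}$, with $\delta=C\epsilon$. On $\{\nu=\infty\}$ we have $\zeta=h(x)+\sum d_n$. Also $r_0=(1+O(\theta))\theta\sigma_p(x)^2$. Both $\epsilon^{1+\alpha'}/\sqrt\theta$ and $\epsilon\log^4(1/\epsilon)$ are $O(\theta^{\alpha/2})$, and (11) follows.

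We now apply steps 3 and 4 to each $p\neq p_*$, writing $\zeta_p$ for $\zeta$. Outside an event of probability $O(\theta^{\alpha/2})$, the sequence $\{x_n\}$ is bounded, and for every $p$ and all large $n$ the number $h_p(x_n)$ has the sign of $\zeta_p$ and modulus at least $c/2$. By lemma 3.2, $x_n$ then eventually stays in a compact subset of a single basin $W(q)$, and $q\ge p$ exactly when $\zeta_p>0$.

The limit set of a bounded sample path is almost surely invariant (Benaïm 1999, propositions 4.1 and 4.2 and theorem 5.7). It therefore equals $\{q\}$, and (11) completes the proof. □

### *Proof of theorem 2.1*

Fix $x$. By (5) and theorem 2.2, for every sink $p$,

$$\sum_{q\ge p}P_x^\theta(x_n\to q)=\tfrac12\,1_{\{p_-(x)\ge p\}}+\tfrac12\,1_{\{p_+(x)\ge p\}}+O(\theta^{\alpha/2}).$$

This linear system is triangular. Solving it downwards from the greatest sink gives the result. □

### *Proof of theorem 2.4(a)*

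Suppose that $p<q$ are not tied, and write $\Delta=\Delta(p,q)$. By strong monotonicity, distinct comparable sinks are related by $\ll$. For $x$ in the non-empty convex set $O=\{x:p\ll x\ll q\}$, define a path from $p$ to $q$ by

$$c_x(s)=\begin{cases}x+s(x-p)&-1\le s\le0,\\ x+s(q-x)&0\le s\le1.\end{cases}$$

This path is strictly increasing in every coordinate, so it meets each $S_a$ at most once. Its other points lie in basins of sinks, and these sinks form a chain from $p$ to $q$.

For a sink $a$ with $p<a<q$ and for $0<\eta\le1$, let

$$t_a(x,\eta)=\mathrm{Leb}\{s\in[-\eta,\eta]:c_x(s)\in W(a)\}.$$

These functions are continuous, by dominated convergence. Wherever they are not all zero, dividing them by their sum gives the barycentric coordinates of a point $g_\eta(x)\in\Delta$.

The map $g_1$ is defined on all of $O$. Otherwise some path $c_x$ would pass directly from $W(p)$ to $W(q)$, and at the point of passage we would have $(p_-,p_+)=(p,q)$. In particular $\Delta\ne\emptyset$.

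Let $i:\Delta\to O$ be the map which is affine on simplices and sends each vertex to the corresponding sink. Choose $\eta_0>0$ such that $c_a(\pm\eta_0)\in W(a)$ for every vertex $a$. Let $\sigma$ be a simplex with least vertex $a$ and greatest vertex $a'$. For $x\in i(\sigma)$ and $|s|\le\eta_0$,

$$c_a(-\eta_0)\le c_x(s)\le c_{a'}(\eta_0).$$

Hence $g_\eta\circ i$ is defined for $\eta_0\le\eta\le1$. Moreover, $g_{\eta_0}\circ i$ maps $\sigma$ into the order complex $C(\sigma)$ of the closed interval $[a,a']$ of $\mathcal L$.

The complexes $C(\sigma)$ are cones, they increase with $\sigma$, and $\sigma\subset C(\sigma)$. Any two maps sending each $\sigma$ into $C(\sigma)$ are therefore homotopic, by the carrier lemma (Björner 1995, lemma 10.1). So

$$\mathrm{id}_\Delta\simeq g_{\eta_0}\circ i\simeq g_1\circ i.$$

The last map factors through the convex set $O$. Thus $\Delta$ is contractible. □

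## 4. Special systems

### *A two-dimensional system*

The mechanism of the next example is that of the atypical exits of Bakhtin and Chen (2021).

**Proposition 4.1.** *For each $\alpha_0\in(0,1)$ there is a planar algorithm satisfying hypotheses 1.1 and 1.2 for which (3) holds for all $0<\alpha<\alpha_0$, and which has a sink $q\notin\{p_-(0),p_+(0)\}$ with $P_0^\theta(x_n\to q)\ge c\,\theta^{\alpha_0/2}$ for some $c>0$ and all small $\theta$.*

**Proof.** Put $\kappa=\alpha_0/(2+\alpha_0)<\frac13$, so that $(1+\kappa)/(1-\kappa)=1+\alpha_0$. Let $f$ be smooth and odd, with $f(u)=u$ on $[0,1]$, $f\ge1$ on $[1,\frac32]$, and $f(u)=4-2u$ for $u\ge\frac32$. The field

$$F(x^1,x^2)=(f(x^1)+\kappa x^2,\ f(x^2)+\kappa x^1)$$

is cooperative, irreducible and dissipative.

At an equilibrium, $|x^j|\le4/(2-\kappa)$. Hence $|f(x^j)|<1$ and $f'(x^j)\in\{1,-2\}$. So all equilibria are simple, the origin has exponents $1\pm\kappa$, and every other equilibrium has $\lambda_2<0$. The sets $S_p$ are curves, so all ergodic measures are carried by equilibria. Thus (3) holds for $0<\alpha<\alpha_0$.

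Both diagonals are invariant. Hence $p_\pm(0)$ lie on $\mathbb R\mathbf 1$, while the points $(u,-u)$ with $u>0$ converge to the sink $q=\frac4{2+\kappa}(1,-1)$. For small $\eta>0$, the set

$$K=\{s(1,1)+u(1,-1):|s|\le\eta,\ \tfrac14\le u\le\tfrac12\}$$

lies in $W(q)$.

Take $U_n=\varepsilon_n^+(1,1)+\varepsilon_n^-(1,-1)$, with independent fair signs $\varepsilon_n^\pm$. The algorithm linearized at the origin is $\tilde x_n=s_n^+(1,1)+s_n^-(1,-1)$, where

$$s_n^\pm=\Pi_n^\pm\sum_{k=1}^n\frac{\gamma_k\varepsilon_k^\pm}{\Pi_k^\pm},\qquad \Pi_n^\pm=\prod_{k=1}^n(1+(1\pm\kappa)\gamma_k)\asymp\mathrm e^{(1\pm\kappa)\tau_n}.$$

Let $N$ be the first index with $\sqrt\theta\,\Pi_N^-\ge1$. The variables $s_N^-$ and $s_N^+$ are independent, with standard deviations of order $1$ and $\theta^{-\alpha_0/2}$. The classical Berry–Esseen theorem applies to each with error $O(\sqrt\theta)$. Therefore $P(\tilde x_N\in K)\ge c\,\theta^{\alpha_0/2}$.

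On the event $\{\nu=\infty\}$ of section 3, summation by parts gives $|s_k^\pm|\le|s_N^\pm|+2\epsilon$ for $k\le N$. If also $\tilde x_N\in K$, then $\tilde x_k$ stays in $[-1,1]^2$ for $k\le N$, where $F$ is linear. So $x_N=\tilde x_N\in K$. Step 1 and the end of the proof of theorem 2.2 then give $x_n\to q$. Since $P(\nu<\infty)=O(\theta)$, the result follows. □

### *Systems with a prescribed lattice of sinks*

We now prove theorem 2.4(b). We start from an explicit Lipschitz system with one equilibrium for each pair $p\le q$ in $\mathcal P$. We then remove the equilibria whose intervals are contractible, and finally smooth the field.

Let $J$ consist of four copies of each element of $\mathcal P$ other than the least one, so that $|J|=m$. For $a\in\mathcal P$, let $J_a\subset J$ consist of the copies of the elements $\le a$. Call these sets *flats*. They are closed under intersection, they include $\emptyset$ and $J$, and $J_a\subset J_{a'}$ if and only if $a\le a'$.

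Let $\operatorname{cl}B$ be the smallest flat containing $B\subset J$. Define $R:\mathbb R^J\to\mathbb R^J$ by

$$R_j(x)=\max_{B:\,j\in\operatorname{cl}B}\ \min_{i\in B}x^i.$$

Equivalently, $\{j:R_j(x)\ge s\}=\operatorname{cl}\{j:x^j\ge s\}$ for every $s$. The map $R$ is Lipschitz and non-decreasing, with $R(x)\ge x$ and $R\circ R=R$. It commutes with every non-decreasing scalar function applied coordinatewise.

Let $\phi(s)=\max(-1,\min(2s,1))$, and let $\psi_t$ be the flow of $\dot s=\phi(s)-s$. Both act coordinatewise on vectors. The field

$$F^0(x)=\phi(R(x))-x$$

is cooperative, in the sense that its $j$th component is non-decreasing in $x^i$ for $i\ne j$. Its solutions satisfy

$$R(x(t))=\psi_t(R(x)),\qquad R(x(t))-x(t)=\mathrm e^{-t}(R(x)-x). \tag{12}$$

To see this, define $x(t)=\psi_t(R(x))-\mathrm e^{-t}(R(x)-x)$ for $t\ge0$. Since $\phi$ is non-decreasing, $\psi_t(x)\le x(t)\le\psi_t(R(x))$. Applying $R$ gives the first identity, and then $\dot x=F^0(x)$. Negative times follow from the group property.

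By (12), the equilibria of $F^0$ are the points $r(p,q)$, $p\le q$, with coordinates $1$ on $J_p$, $0$ on $J_q\setminus J_p$, and $-1$ outside $J_q$. The function

$$\sum_j\big[R_j(x)-x^j+(1-|R_j(x)|)^2\big] \tag{13}$$

decreases strictly along every other orbit.

Fix $p<q$. Put $I=J_q\setminus J_p$, and let $v$ be the indicator vector of $I$. Write $x=r(p,q)+(y,z)$ with $y\in\mathbb R^I$ and $z\in\mathbb R^{J\setminus I}$. For $\|(y,z)\|_\infty\le\frac14$, the system becomes

$$\dot y=G(y):=2R^I(y)-y,\qquad\dot z=-z. \tag{14}$$

Here $R^I$ is defined like $R$, from the flats $J_a\cap I$ with $p\le a\le q$. The field $G$ is positively homogeneous on $\mathbb R^I$, and $G(y+sv)=G(y)+sv$.

Fix a linear form $u$ on $\mathbb R^J$ which has positive coefficients and takes distinct values at the equilibria of $F^0$. Let $E=\mathbb R^I\cap\ker u$, and let $\pi:\mathbb R^I\to E$ be the projection along $v$. Then $G$ induces the field $\bar G=\pi G|_E$ on $E$. The proof of (12), with $2s$ in place of $\phi(s)$, shows that the flow of $\bar G$ multiplies

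$$\pi R^I(y)\ \text{ by }\ \mathrm e^t\qquad\text{and}\qquad R^I(y)-y\ \text{ by }\ \mathrm e^{-t}. \tag{15}$$

These two vectors vanish together only at $y=0$.

**Lemma 4.2.** *If $\Delta(p,q)$ is contractible, there is a compactly supported Lipschitz field $D$ on $E$ such that $\bar G+D$ has no bounded complete orbit.*

**Proof.** By homogeneity, $\bar G$ induces a flow on the unit sphere $\mathbb S$ of $E$. Let

$$A=\{y\in\mathbb S:R^I(y)=y\},\qquad A^*=\{y\in\mathbb S:\pi R^I(y)=0\}.$$

By (15), these disjoint compact sets are invariant, and every other orbit runs from $A^*$ to $A$.

A vector is fixed by $R^I$ exactly when all its superlevel sets are flats. Modulo $v$, it is then in a unique way a positive combination of the indicators of $J_a\cap I$, with $a$ ranging over a chain in $(p,q)$. Hence $A$ is a union of spherical simplices, homeomorphic to $\Delta=\Delta(p,q)$. For geometric lattices, this is the realization of the order complex used by Ardila and Klivans (2006). Also

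$$\dim\mathbb S=|I|-2\ge4(\dim\Delta+2)-2=4\dim\Delta+6. \tag{16}$$

The map $R^I$ is constant on the segment from $y$ to $R^I(y)$. Projecting these segments to $\mathbb S$ gives a deformation retraction of $\mathbb S\setminus A^*$ onto $A$. So $\mathbb S\setminus A^*$ is contractible. By (16), $A$ has codimension at least three, and general position shows that $\mathbb S\setminus(A\cup A^*)$ is simply connected.

Consider the Lipschitz function

$$\Psi_0(y)=\|\pi R^I(y)\|-\|R^I(y)-y\|.$$

It is homogeneous of degree one, and by (15) its derivative along $\bar G$ is at least $c\|y\|$. Average $\Psi_0$ over rotations of $E$, using a smooth density concentrated near the identity. Since $\bar G$ is continuous and homogeneous, we obtain a function $\Psi(s\xi)=s\,g(\xi)$, for $s>0$ and $\xi\in\mathbb S$, such that

- $g$ is smooth, positive on $A$ and negative on $A^*$;
- $D\Psi\cdot\bar G>0$ on $E\setminus\{0\}$.

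At a zero of $g$, the derivative of $g$ along the flow on $\mathbb S$ is positive. So $B=\{g\ge0\}$ is a compact smooth manifold with boundary, and every orbit from $A^*$ to $A$ crosses $\partial B$ exactly once, transversally. It follows that $B$ is a deformation retract of $\mathbb S\setminus A^*$, and that $\partial B$ is a deformation retract of $\mathbb S\setminus(A\cup A^*)$.

Thus $B$ is contractible, has simply connected boundary, and has dimension at least six. By the $h$-cobordism theorem such a manifold is diffeomorphic to a closed disc (Milnor 1965, section 9, proposition A). By the disc theorem (Hirsch 1976, chapter 8, theorem 3.1), a smooth isotopy of $\mathbb S$ carries $B$ onto a hemisphere.

Transport $g$ by this isotopy, and then interpolate linearly to a linear function which is positive on the open hemisphere. This gives a smooth family $g_\sigma$, $0\le\sigma\le1$, with $g_0$ linear and $g_1=g$, such that zero is a regular value of every $g_\sigma$. Put

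$$\tilde\Psi(s\xi)=s\,g_{\sigma(s)}(\xi),$$

where $\sigma(s)$ is smooth, equals $0$ for small $s$, and equals $1$ for large $s$. The gradient of $\tilde\Psi$ is

$$\big(g_\sigma+s\sigma'(s)\,\partial_\sigma g_\sigma\big)\xi+\nabla_{\mathbb S}\,g_\sigma.$$

We can make $\sup|s\sigma'(s)|$ as small as we wish, and then this gradient never vanishes. So $\tilde\Psi$ is smooth, is linear near the origin, has no critical point, and equals $\Psi$ outside a ball.

Let $\chi$ be a smooth compactly supported function with values in $[0,1]$, equal to $1$ near that ball. Set $D=\chi(\nabla\tilde\Psi-\bar G)$. The derivative of $\tilde\Psi$ along $\bar G+D$ is positive everywhere, so no complete orbit is bounded. □

**Proof of theorem 2.4(b).** We insert the fields of lemma 4.2 into $F^0$. To keep the system cooperative we use the device of Smale (1976), adding a term which increases steeply across a hyperplane.

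Around each equilibrium $r$ of $F^0$ take a closed cube $N_r$ of half-side $\varrho<\frac18$, and let $N_r'$ be the concentric cube of half-side $2\varrho$. Choose $\varrho$ so that the intervals $u(N_r')$ are disjoint. By (13), the equilibria form a Morse decomposition of the global attractor of $F^0$. Such decompositions persist under $C^0$-small perturbations (Conley 1978). Hence, for all sufficiently small values of the parameters introduced below,

$$\text{every forward orbit eventually stays in one of the cubes }N_r. \tag{17}$$

*The modification.* Let $r_1,\dots,r_n$ be the equilibria $r(p,q)$ with $p<q$ and $\Delta(p,q)$ contractible, listed in increasing order of $u$. Let $v_1,\dots,v_n$ be the corresponding vectors $v$. For small $\epsilon>0$ put

$$r_k^*=r_k-\epsilon(2k-n-1)v_k,\qquad\Theta(x)=\epsilon\sum_{k=1}^n\phi\big(u(x-r_k^*)/\epsilon^2\big).$$

Let $b\ge0$ be smooth, equal to $1$ on $[-\frac14,\frac14]$ and to $0$ outside $[-\frac12,\frac12]$. Add $b(x^j)\Theta(x)$ to the $j$th component of $F^0$. The field remains cooperative.

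On $N'_{r_k}$, the terms of $\Theta$ other than the $k$th add up to the constant $\epsilon(2k-n-1)$. So in the coordinates $x=r_k^*+(y,z)$, the system (14) becomes

$$\dot y=G(y)+\epsilon\,\phi\big(u(y,z)/\epsilon^2\big)v,\qquad\dot z=-z. \tag{18}$$

To the first equation we now add

$$\epsilon^3\chi\big((y,z)/\epsilon^3\big)\,D(\pi y/\epsilon^3). \tag{19}$$

Here $D$ comes from lemma 4.2. The cut-off $\chi:\mathbb R^J\to[0,1]$ is smooth, compactly supported and independent of $\epsilon$. It equals $1$ on a ball whose radius is fixed below. Doing this for each $k$ defines a field $F^1$, with $F^1-F^0=O(\epsilon)$.

The Lipschitz constant of (19) does not depend on $\epsilon$. On its support, the second term in the first equation of (18) equals $(2/\epsilon)u(y,z)v$. So for small $\epsilon$ the sum of these two terms is non-decreasing in every variable, and $F^1$ is cooperative. Moreover, for every $p<q$, whether or not its interval is contractible,

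$$F^1(x+sv)-F^1(x)\ge sv\qquad\text{if }s\ge0\text{ and }x,\,x+sv\in N'_{r(p,q)}. \tag{20}$$

On $N'_{r(p,p)}$ we simply have $F^1(x)=r(p,p)-x$.

*No complete orbit of $F^1$ lies in $N_{r_k}$.* On such an orbit $z=0$. Also $\bar y=\pi y$ is a bounded solution of $\dot{\bar y}=\bar G(\bar y)+f(t)$, with $\|f\|\le\epsilon^3\sup\|D\|$.

Bounded complete solutions of equations of this form satisfy $\sup\|\bar y\|\le C\sup\|f\|$, where $C$ depends only on $\bar G$. Otherwise, rescaling, translating time and passing to a limit would give a non-zero bounded complete orbit of $\bar G$, contrary to (15).

The function $s(t)=u(y(t),0)$ satisfies

$$\dot s=s+u(G(\bar y))+\epsilon\,\phi(s/\epsilon^2)\,u(v).$$

The last term has the sign of $s$, so boundedness forces $|s|\le\sup|u(G(\bar y))|$. Therefore $\|y\|\le C_*\epsilon^3$, with $C_*$ independent of $\epsilon$ and $\chi$. We take $\chi=1$ on the ball of radius $C_*$. Then $\bar y/\epsilon^3$ is a bounded complete orbit of $\bar G+D$, which contradicts lemma 4.2.

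*Smoothing.* Fix $\epsilon$. Let $k_\delta$ be a smooth symmetric probability density supported in the ball of radius $\delta$. Set

$$F(x)=(F^1*k_\delta)(x)+\delta\langle\mathbf 1,x\rangle\mathbf 1+c_\delta.$$

By Sard's theorem, we can choose the constant vector $c_\delta$, with $\|c_\delta\|\le\delta$, so that all equilibria are simple. The field $F$ is smooth, and its off-diagonal derivatives are positive. Since $F^1(x)+x$ is bounded, $F$ is dissipative for small $\delta$, with an absorbing ball independent of the small parameters. So hypothesis 1.1 holds. By compactness, for small $\delta$ there is still no complete orbit in any $N_{r_k}$.

On $N_{r(p,q)}$ with $p<q$, (20) gives $DF\,v\ge v$. The Perron eigenvalue of $DF$ is therefore at least $1$, and this cube contains no sink. On $N_{r(p,p)}$ the field is affine and close to $r(p,p)-x$. This cube contains exactly one equilibrium $\hat p$, which is a sink and attracts the whole cube. By (17), the points $\hat p$ are all the sinks of $F$.

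*Identification of the ties.* Suppose that $\omega(x)\subset N_{r(p,q)}$. Every point of this cube lies between

$$r(p,p)-\varrho\mathbf 1\in W(\hat p)\qquad\text{and}\qquad r(q,q)+\varrho\mathbf 1\in W(\hat q).$$

So $\hat p\le\omega(x)\le\hat q$. Comparing the same two corners shows that $p\le q$ always implies $\hat p\le\hat q$.

Conversely, the centres of the cubes have integer coordinates. Hence $\hat a\le\omega(x)$ implies $r(a,a)\le r(p,q)$, that is, $a\le p$. In the same way, $\omega(x)\le\hat a$ implies $q\le a$. Taking $x=\hat p$ shows that $p\mapsto\hat p$ is an isomorphism of ordered sets. By lemma 3.2,

$$\omega(x)\subset N_{r(p,q)}\quad\Longrightarrow\quad(p_-(x),p_+(x))=(\hat p,\hat q).$$

By (17), $\hat p$ and $\hat q$ can therefore be tied only if $N_{r(p,q)}$ contains an omega limit set, and hence a complete orbit. We have excluded this whenever $\Delta(p,q)$ is contractible. □
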